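# Sharp probability bounds for the discrepancy of a hybrid-Monte Carlo sequence

Claude

*Autonomous unpublished manuscript*

**Abstract**

A mixed sequence has $d$ deterministic coordinates and $s-d\ge1$ independent uniform random coordinates. We bound the probability that its star-discrepancy exceeds that of its deterministic part by more than $\varepsilon+(s-1)/N$. The bound is explicit and holds for every sample size $N$, every dimension and every deterministic part. Its leading term is $2^{d+1}(4N\varepsilon^2\log 2)^r e^{-2N\varepsilon^2}/r!$, where $r=s-d-1$. For fixed dimensions and sufficiently uniform deterministic parts, we find the exact moderate deviation asymptotics, which show that the exponent, the power and the constant are all optimal. For low-discrepancy sequences and $\varepsilon\to0$, this determines the sample size from which the inequality of Ökten, Tuffin and Burago holds. We also show that for $N\ge s$ a single random coordinate forces an expected discrepancy of order at least $\sqrt{s/N}$.

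*Key words:* Hybrid-Monte Carlo, Mixed sequence, Star-discrepancy, Moderate deviations

## 1 Introduction

Low-discrepancy points are most effective when an integrand has few variables. If there are many variables but only a few important ones, it is natural to reserve the low-discrepancy points for those and to sample the others at random. This is the mixed method of Spanier [1] and Ökten [2]. It uses the points
$$x^{(k)}=(q^{(k)},X^{(k)}),\qquad k=1,\dots,N,$$
where the $q^{(k)}\in[0,1)^d$ are deterministic and the $X^{(k)}$ are independent and uniform on $(0,1)^{s-d}$. By the Koksma-Hlawka inequality, the integration error for functions of bounded variation is controlled by the star-discrepancy $D_N^*(x)$.

The main theorem of Ökten, Tuffin and Burago [3] states that, for a low-discrepancy sequence $q$,
$$P\big(D_N^*(x)-D_N^*(q)\ge\varepsilon\big)\le 2e^{-2N\varepsilon^2}\tag{1}$$
once $N$ is sufficiently large. They leave open how large $N$ must be. Their argument uses concentration at level $\varepsilon/2$, so as written it gives the exponent $N\varepsilon^2/2$. Gnewuch [4] proved a bound for all $N$, with exponent $N\varepsilon^2/2$ and a covering number, at most $(C/\varepsilon)^s$, as a factor. Aistleitner and Hofer [5] showed that $D_N^*(x)\le2D_N^*(q)+\gamma(\delta)\sqrt{s/N}$ with probability at least $1-\delta$. Padded Latin hypercube samples are treated in [6].

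More is known for purely random points ($d=0$). Their expected discrepancy has order $\sqrt{s/N}$ for $N\ge s$ [7,8]; see [9] for recent work on the constants. Massart [10] found the sharp tail inequality for $s=1$, and tail bounds with polynomial factors in higher dimensions appear in [11,12]. Exact asymptotics, for the Gaussian limit and in a range of moderate deviations, are given in [13,14,15]. The constant $(4\log2)^r/r!$ below is known from that work.

Throughout the paper $d\ge0$, $m=s-d\ge1$, and
$$r=m-1,\qquad \lambda=\varepsilon\sqrt N,\qquad t=N\varepsilon,\qquad A(\lambda)=2^{d+1}\frac{(4\lambda^2\log2)^r}{r!}.$$
In Section 2 we prove that, for all $N$, $\varepsilon>0$ and $q$,
$$P\Big(D_N^*(x)-D_N^*(q)>\varepsilon+\frac{s-1}N\Big)\le A(\lambda)\exp\Big(-2\lambda^2+\frac{6r}\lambda+\frac{10r^2}{\lambda^2}\Big).\tag{2}$$
The leading exponent is four times that of [4], and each deterministic coordinate costs only a factor 2 and a shift of $1/N$. A corollary removes the factor 2 in front of $D_N^*(q)$ in [5] and has small explicit constants.

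In Section 3 we fix the dimensions and find the exact tail when $\varepsilon\to0$, $\lambda\to\infty$ and $N\varepsilon D_N^*(q)\to0$. If also $N\varepsilon^4\to0$, the two sides of (2) are asymptotically equal. We deduce the threshold in $N$ for (1) as $\varepsilon\to0$. Section 4 gives the order of $E\,D_N^*(x)$ for all $N\ge s$.

## 2 An upper bound for all sample sizes

For $a\in(0,1]^d$ and $b\in(0,1]^m$, write $|b|=\prod_jb_j$ and
$$Z(a,b)=\sum_{k=1}^N1_{[0,a)}(q^{(k)})\big(1_{[0,b)}(X^{(k)})-|b|\big),\qquad \Delta=\frac1N\sup_{a,b}|Z(a,b)|.$$
Let $S(b)$ be the number of $X^{(k)}$ in $[0,b)$, and put $Z(b)=S(b)-N|b|$. If $d=0$, set $D_N^*(q)=0$. The local discrepancy of $x$ at $(a,b)$ is $Z(a,b)/N$ plus $|b|$ times that of $q$ at $a$. As in [3], this gives
$$|D_N^*(x)-\Delta|\le D_N^*(q)\le D_N^*(x).\tag{3}$$

By left continuity, our suprema are increasing limits of maxima over dyadic grids. To bound the probability that a supremum strictly exceeds a level, we may therefore restrict all coordinates to a finite set $G\subset(0,1]$ containing 1.

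We first remove the deterministic coordinates by applying Lévy's first passage argument to each in turn. For sums indexed by a lattice, such iteration is classical (see [16]).

**Lemma 1** *For every real $u$,*
$$P(N\Delta>u+d)\le2^d\,P\big(\sup_b|Z(b)|>u\big).$$

**Proof.** Let $M_j$ be the maximum of $|Z(a,b)|$ over the grid points with $a_1=\dots=a_j=1$. It suffices to show that $P(M_{j-1}>u+1)\le2P(M_j>u)$ for all $u$.

List the grid points that enter $M_{j-1}$ in order of increasing $a_j$, with ties broken in a fixed way. Select the first one with $|Z(a,b)|>u+1$. The event that a given $(a,b)$ is selected, with $Z(a,b)$ of a given sign $\sigma$, depends only on those $X^{(k)}$ for which $q_j^{(k)}<a_j$.

Raising $a_j$ to 1 adds to $Z(a,b)$ a centered binomial variable $\xi$ that depends only on the other $X^{(k)}$. A binomial law has a median within distance 1 of its mean [17], so $P(\sigma\xi\ge-1)\ge1/2$. When $\sigma\xi\ge-1$ we have $M_j>u$. Summing over $(a,b)$ and $\sigma$ proves the claim. ■

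For the random coordinates we compare the probability of crossing a level with the expected time spent beyond it. This principle underlies the clumping heuristic of Aldous [18]. The next lemma supplies an inequality that makes it rigorous without losing a constant factor.

Let $\Psi$ be the standard normal tail function and let
$$H(u,p)=u\log\frac up+(1-u)\log\frac{1-u}{1-p},$$
with $H(u,p)=\infty$ for $u\notin[0,1]$. We use an inequality of Alfers and Dinges in the form proved by Zubkov and Serov [19]: if $B$ is binomial with parameters $(n,w)$, $0<w<1$, and $k$ is an integer with $1\le k\le n-1$, then
$$P(B\ge k)\ge\Psi\Big(\operatorname{sgn}(k-nw)\sqrt{2nH(k/n,w)}\Big).\tag{4}$$

**Lemma 2** *Let $n\ge0$ be an integer, $\ell>0$, $\tau>1$ and $|n-\ell|>\tau$. Let $B_y$ be binomial with parameters $(n,y/\ell)$. Then*
$$\int_0^\ell P(|B_y-y|>\tau-1)\,\frac{dy}{y^2}\ge\frac1{2\tau^2}.$$

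**Proof.** Suppose first that $n>\ell+\tau$. Fix $0<y<\ell$ and put $w=y/\ell$ and $c=y+\tau\in(1,n)$. We have $B_y-y>\tau-1$ exactly when $B_y\ge\lfloor c\rfloor$. The right side of (4) decreases in $k$, so its value at $k=c$ is a lower bound for the probability of this event.

If $c\le nw$, this bound is at least $1/2$. Otherwise $0<c-nw\le\tau(1-w)$. For $u\in[w,c/n]$ we have $nu(1-u)\ge w(n-c)\ge y(1-w)$. Since $\partial_u^2H=1/(u(1-u))$, Taylor's formula gives
$$2nH(c/n,w)\le\frac{(c-nw)^2}{y(1-w)}\le\tau^2\Big(\frac1y-\frac1\ell\Big).$$
In both cases the probability is at least $\Psi(\tau\sqrt{1/y-1/\ell})$. The integral is thus at least $\int_0^\infty\Psi(\tau\sqrt z)\,dz=1/(2\tau^2)$.

Now suppose that $n<\ell-\tau$. Put
$$U=y-B_y,\qquad F(y)=E(U-\tau)^+,\qquad\chi(z)=(z+1-\tau)^+-(z-\tau)^+.$$
The function $F$ is Lipschitz, nonnegative, and zero for $y\le\tau$. For any fixed function $\phi$,
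$$\frac d{dy}E\phi(B_y)=\frac1yE\big[B_y(\phi(B_y)-\phi(B_y-1))\big].$$
Hence $F'(y)=P(U>\tau)-E[(1-U/y)\chi(U)]$ almost everywhere, and
$$\Big(\frac{F(y)}y\Big)'=\frac{E[U\chi(U)-(U-\tau)^+]}{y^2}-\frac{E[\chi(U);\,U\le\tau]}y.$$
Note that $U\chi(U)-(U-\tau)^+\le\tau1_{\{U>\tau-1\}}$. Integrating over $(0,\ell)$ and using $F(\ell)\ge0$, we get
$$\tau\int_0^\ell P(U>\tau-1)\frac{dy}{y^2}\ge\int_{\tau-1}^\tau(z+1-\tau)\sum_{k=0}^n\frac{P(B_{k+z}=k)}{k+z}\,dz.$$
Abel's identity $\sum_k\binom nk(z+k)^{k-1}(\ell-z-k)^{n-k}=\ell^n/z$ shows that the sum equals $1/z$. The right side is therefore at least $1/(2\tau)$. ■

Let $U_1,\dots,U_N$ be independent and uniform on $(0,1)$. With $\inf\emptyset=\infty$, define
$$\zeta(p)=\#\{k:U_k<p\}-Np,\qquad V=\inf\{p\in(0,1]:|\zeta(p)|>t\},\qquad f(v)=\frac{\log(1/v)}v.$$
The following lemma reduces the problem to this one-dimensional process.

**Lemma 3** *With $\kappa=2(t+r)^2/N$,*
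$$P\big(\sup_b|Z(b)|>t+r\big)\le\frac{\kappa^r}{r!}\,E[f(V)^r;\,V\le1].$$

**Proof.** The case $r=0$ is immediate, so let $r\ge1$. For $0\le i\le r$ and $\beta\in(0,1]^i$, put
$$V_i(\beta)=\inf\big\{|b|:\ b\in\{\beta\}\times G^{m-i},\ |Z(b)|>t+r-i\big\}.$$
We must bound $P(V_0\le1)$.

Fix $i<r$, $\beta$ and $v>0$, and set $\tau=t+r-i$. List the points $b\in\{\beta\}\times G^{m-i}$ with $|b|\le v$ in order of decreasing $b_{i+1}$. Let $C_b$ be the event that $b$ is the first point with $|Z(b)|>\tau$. These events partition $\{V_i(\beta)\le v\}$.

For a given $b$, reveal all coordinates of all the $X^{(k)}$, except the values of those $X^{(k)}_{i+1}$ that are smaller than $b_{i+1}$. This determines $C_b$ and $S(b)$, and the hidden values are independent and uniform on $(0,b_{i+1})$. For $w\le b_{i+1}$, let $b(w)$ be $b$ with its $(i+1)$st coordinate replaced by $w$. Conditionally, $S(b(w))$ is binomial with parameters $(S(b),w/b_{i+1})$. Lemma 2, with $\ell=N|b|$ and $y=N|b(w)|$, gives
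$$P(C_b)\le\kappa\int_0^{b_{i+1}}\frac{P\big(C_b\cap\{|Z(b(w))|>\tau-1\}\big)}{|b(w)|}\,\frac{dw}w.$$
On the event in the numerator, $V_{i+1}(\beta,w)\le|b(w)|\le v$. Summing over $b$, we obtain
$$P(V_i(\beta)\le v)\le\kappa\int_0^1E\big[V_{i+1}(\beta,w)^{-1};\,V_{i+1}(\beta,w)\le v\big]\frac{dw}w.$$

For $i=0$ take $v=1$. For $i\ge1$ integrate against $iv^{-i-1}dv$ on $(0,\infty)$, which gives
$$E\,V_i(\beta)^{-i}\le\kappa\int_0^1E\,V_{i+1}(\beta,w)^{-i-1}\frac{dw}w.$$
Together these inequalities yield
$$P(V_0\le1)\le\kappa^r\int_{(0,1]^r}E\,V_r(\beta)^{-r}\,\frac{d\beta}{|\beta|}.$$
For fixed $\beta\in(0,1]^r$, the process $w\mapsto Z((\beta,w))$ has the law of $w\mapsto\zeta(|\beta|w)$. Hence $E\,V_r(\beta)^{-r}\le E[V^{-r};V\le|\beta|]$. The lemma follows from Fubini's theorem and the identity $\int_{|\beta|\ge v}d\beta/|\beta|=(\log(1/v))^r/r!$. ■

To control $V$ we use Reeve's local version of Massart's inequality [20, Theorem 1]. For completeness we give a short proof based on his martingale.

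**Lemma 4 (Reeve)** *For $0<\varepsilon<1$, $\sigma=\pm1$ and any interval $J\subset(0,1)$,*
$$P\big(\sigma\zeta(p)>t\text{ for some }p\in J\big)\le\exp\Big(-N\inf_{p\in J}H(p+\sigma\varepsilon,p)\Big).$$

**Proof.** By reflection we may take $\sigma=1$. Since $\zeta(p)>t$ forces $p<1-\varepsilon$, it suffices to treat compact $J\subset(0,1-\varepsilon)$. Let $p_0$ minimize $H(p+\varepsilon,p)$ on $J$, and put
$$\mu=\frac\varepsilon{1-p_0-\varepsilon},\qquad\psi(p)=(p+\varepsilon)\log(1+\mu/p)-\log(1+\mu).$$
The process $(1+\mu)^{-N}(1+\mu/p)^{Np+\zeta(p)}$ is a reverse martingale with mean 1. It exceeds $e^{N\psi(p)}$ when $\zeta(p)>t$.

The formula $H(u,p)=\sup_\theta\{\theta u-\log(1-p+pe^\theta)\}$ shows that $\psi(p)\le H(p+\varepsilon,p)$, with equality at $p_0$. The two functions thus have the same derivative at $p_0$, so $\psi'(p_0)(p-p_0)\ge0$ on $J$.

On $(0,\infty)$, $\psi''$ has the sign of $\varepsilon\mu+(2\varepsilon-\mu)p$, and $\psi'(\infty)=0$. So $\psi'$ is either negative throughout, or has a single zero at which it changes from negative to positive. It follows that $\psi\ge\psi(p_0)$ on $J$, and Doob's inequality finishes the proof. ■

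These lemmas give the main result.

**Theorem 5** *Inequality (2) holds for all $s>d\ge0$, $N\ge1$, $\varepsilon>0$ and all $q^{(1)},\dots,q^{(N)}\in[0,1)^d$.*

**Proof.** We may assume $\varepsilon<1$. By (3) and Lemmas 1 and 3, the left side of (2) is at most
$$2^d\frac{\kappa^r}{r!}E[f(V)^r;\,V\le1].\tag{5}$$

For $0<v\le1/2$ put $\xi=1-2v$ and
$$g(v)=\frac1\xi\log\frac{1+\xi}{1-\xi}=2\sum_{j\ge0}\frac{\xi^{2j}}{2j+1}.$$
This function is decreasing, and $2\le g(v)\le1/(2v(1-v))$. Hoeffding [21, Theorem 1] shows that $H(u,p)\ge2(u-p)^2$ always, and that $H(u,p)\ge g(p)(u-p)^2$ when $p\le1/2$. (For $u<p$, apply his bound to $1-p$.) Lemma 4 therefore gives
$$P(V\le1)\le2e^{-2\lambda^2},\qquad P(V<v)\le2e^{-\lambda^2g(v)}.$$
Put $Y=\lambda^2\big(g(\min(V,1/2))-2\big)$, so that $P(Y>u)\le2e^{-2\lambda^2-u}$ for $u\ge0$. If $\mathcal E$ is a standard exponential variable and $\phi\ge0$ is nondecreasing, then
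$$E[\phi(Y);\,V\le1]\le2e^{-2\lambda^2}E\phi(\mathcal E).\tag{6}$$

Next we bound $f(V)$ in terms of $Y$. For $v\le1/2$, let $y=g(v)-2\ge2\xi^2/3$. Then
$$L:=\log\frac1{2v}=\xi y+2\xi-\log(1+\xi)\le y+(2-\log2)\xi\le y+1.601\sqrt y.$$
Also $1+L/\log2\le1+2.31\sqrt y+1.45y\le e^{2.31\sqrt y}$. Since $f(v)=(2\log2)\,e^L(1+L/\log2)$ and $f$ decreases on $(0,1]$, we have on $\{V\le1\}$
$$f(V)\le(2\log2)\exp\big(Y/\lambda^2+3.92\sqrt Y/\lambda\big).\tag{7}$$

If $r=0$, the theorem follows from (5) and (6). Let $r\ge1$ and $c=\lambda^2/r$. Since $r!\le r^r$, the right side of (2) is at least
$$\exp\big(r[\log(4c\log2)-2c+10/c]\big).$$
The bracket decreases in $c$ and is positive at $c=2$, so (2) is trivial for $c\le2$.

For $c>2$, put $\rho=r/\lambda$ and $\gamma=r/\lambda^2<1/2$. A change of variable gives
$$Ee^{\gamma\mathcal E+3.92\rho\sqrt{\mathcal E}}\le(1-\gamma)^{-1}Ee^{3.92\rho\sqrt{2\mathcal E}}.$$
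The variable $\sqrt{2\mathcal E}$ is distributed as the norm of a standard Gaussian vector in the plane, and has mean $\sqrt{\pi/2}$. By Gaussian concentration, the last expectation is at most $e^{5\rho+8\rho^2}$. Since $\lambda\ge\sqrt2$, we have $(1-\gamma)^{-1}\le4^\gamma\le e^\rho$. Finally, $t\ge\lambda^2$ gives
$$\kappa^r=(2\lambda^2)^r(1+r/t)^{2r}\le(2\lambda^2)^re^{2\rho^2}.$$
Combining these estimates with (5)–(7) proves (2). ■

**Corollary 6** *For all $s>d\ge0$, $N\ge1$, $q$ and $0<\delta<1$, with probability at least $1-\delta$,*
$$D_N^*(x)\le D_N^*(q)+\sqrt{\frac{(d+1)\log2+\log(1/\delta)}{2N}}+2\sqrt{\frac{s-d-1}N}+\frac{s-1}N.\tag{8}$$

**Proof.** Take $\lambda=\sqrt{\tfrac12\log(2^{d+1}/\delta)}+2\sqrt r$. For $r=0$ the right side of (2) equals $\delta$. For $r\ge1$ write $\lambda=u\sqrt r$, where $u\ge2$. Using $r!\ge e(r/e)^r$, we bound the right side of (2) by
$$\delta\exp\Big(r\Big[\log(4eu^2\log2)+\frac{10}{u^2}+\frac6{u\sqrt r}-\frac1r-8(u-1)\Big]\Big).$$
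The bracket decreases for $u\ge2$. At $u=2$ it is at most $3.41+2.5+2-8<0$. ■

As an example, take the parameters $N=10^7$, $s=20$, $d=10$ from Table 1 of [3]. Then (8) guarantees $D_N^*(x)\le D_N^*(q)+2.7\times10^{-3}$ with probability at least $0.99$. By conditioning, (2) and (8) also hold for the randomized mixed method, in which $q$ is random and independent of the $X^{(k)}$.

## 3 A limit theorem for the tail probability

In this section $d$ and $s$ are fixed. Limits are taken along any sequence of triples $(N,\varepsilon,q)$ such that
$$\varepsilon\to0,\qquad\lambda=\varepsilon\sqrt N\to\infty.\tag{9}$$

Define $I(\varepsilon)=\inf_{0<p<1-\varepsilon}H(p+\varepsilon,p)$. Taylor's formula gives
$$H(p+\varepsilon,p)=\varepsilon^2\int_0^1(1-u)\varphi(p+u\varepsilon)\,du,$$
where $\varphi(p)=1/(p(1-p))=4+16(p-\frac12)^2+O((p-\frac12)^4)$ is strictly convex. By the implicit function theorem, the minimizer is $p_\varepsilon=\frac12-\frac\varepsilon3+O(\varepsilon^2)$, and
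$$I(\varepsilon)=2\varepsilon^2+\tfrac49\varepsilon^4+O(\varepsilon^6),\qquad I'(\varepsilon)=O(\varepsilon).\tag{10}$$
Moreover, as $p\to1/2$ and $\varepsilon\to0$,
$$H(p+\varepsilon,p)=I(\varepsilon)+(8+o(1))\varepsilon^2(p-p_\varepsilon)^2.\tag{11}$$

For the lower bound we decompose according to the position of a maximum and approximate the nearby values by random walks, following the approach of [13,14]. Fix $\eta,T>0$ and put $h=\eta/(4\lambda^2)$. Then $h\to0$ and $Nh=\eta/(4\varepsilon^2)\to\infty$. Let
$$\Gamma=\Big\{b=(e^{-hi_1},\dots,e^{-hi_m}):\ i_j\in\mathbb Z,\ i_j\ge\lambda,\ \big||b|-\tfrac12\big|\le\sqrt{\varepsilon+1/\lambda}\Big\}.$$
For $b\in\Gamma$, let $\Omega_b$ be the event that $|Z(b)|>|Z(b')|$ for every other $b'\in\Gamma$. These events are disjoint.

Call $(b,\sigma,n)\in\Gamma\times\{\pm1\}\times\mathbb Z$ *admissible* if
$$y:=4\varepsilon\big(\sigma(n-N|b|)-t\big)\in[-T,T].$$
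Write $P^*$ and $E^*$ for probability and expectation given $S(b)=n$. Under $P^*$ we have $\sigma Z(b)=(1+o(1))t$. The next two lemmas hold along every sequence of admissible triples, and hence uniformly.

**Lemma 7** *Let $\vartheta_\eta$ be the probability that a random walk started at 0, with normal steps of mean $-\eta$ and variance $2\eta$, is negative at all positive times. Under (9), $\liminf P^*(\Omega_b)\ge\vartheta_\eta^{2m}$. Moreover, $\vartheta_\eta^2/\eta\to1$ as $\eta\to0$.*

**Proof.** Under $P^*$ the sample consists of $n$ uniform points in $[0,b)$ and $N-n$ uniform points in its complement, all independent. For a set $R$, let $Z[R]$ be the number of points in $R$ minus $N\operatorname{vol}R$. Eventually its variance is at most $2N\operatorname{vol}R$, and
$$E^*Z[R]=Z(b)\Big(\frac{\operatorname{vol}(R\cap[0,b))}{|b|}-\frac{\operatorname{vol}(R\setminus[0,b))}{1-|b|}\Big).\tag{12}$$
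Write $b'=(b_je^{-h\nu_j})_j$ with $\nu\in\mathbb Z^m\setminus\{0\}$, and fix a positive integer $K$.

*Nearby points.* For $1\le j\le m$ and $-K<i\le K$, consider the slabs
$$\{z\in[0,1)^m:\ b_je^{-hi}\le z_j<b_je^{-h(i-1)},\ z_l<b_le^{-hK}\text{ for }l\ne j\}.$$
They are disjoint and have volume $(\frac12+o(1))h$. By (12) and the multinomial central limit theorem, the variables $4\varepsilon\sigma Z[R]$ for these slabs converge jointly to independent normal variables of variance $2\eta$. The mean is $\eta$ for slabs inside $[0,b)$ and $-\eta$ for slabs outside.

If $\|\nu\|_\infty\le K$, then $[0,b')$ arises from $[0,b)$ by removing and adding slabs, up to sets of volume $O(h^2)$. For those sets $4\varepsilon Z[R]$ has mean and variance $O(h)$. Thus, jointly over these $\nu$,
$$4\varepsilon\sigma(Z(b')-Z(b))\Rightarrow\sum_{j=1}^mW_j(\nu_j),$$
where the $2m$ sequences $(W_j(\pm i))_{i\ge0}$ are independent copies of the walk in the statement. The probability that all these differences are negative is therefore at least $\vartheta_\eta^{2m}-o(1)$.

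*Distant points.* Let $b'\in\Gamma$. The intersection of $[0,b)$ and $[0,b')$ has volume $v\ge|b||b'|\ge1/9$. Their symmetric difference has volume
$$\theta=v\big(e^{h\sum\nu_j^+}-1\big)+v\big(e^{h\sum\nu_j^-}-1\big)\ge h\|\nu\|_1/9.$$
By (12), $\sigma(Z(b')-Z(b))$ has mean at most $-t\theta$. Its variance is at most $2N\theta$, and its centered summands are bounded by 1. Bernstein's inequality gives
$$P^*\big(\sigma Z(b')\ge\sigma Z(b)\big)\le e^{-\lambda^2\theta/5}\le e^{-\eta\|\nu\|_1/180}.$$
The sum of these bounds over $\|\nu\|_\infty>K$ tends to 0 as $K\to\infty$.

*The opposite sign.* From (12) and $v\ge|b||b'|$ we get $E^*\sigma Z(b')\ge0$. Hoeffding's inequality then gives $P^*(\sigma Z(b')\le-\sigma Z(b))\le e^{-\lambda^2}$. Since $\#\Gamma=O(\lambda^{2m})$, these events have total probability $o(1)$.

Combining the three estimates and letting $K\to\infty$ proves the first claim.

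By the Sparre Andersen formula [22, Section XII.7], $\log\vartheta_\eta=-\sum_{i\ge1}i^{-1}\Psi(\sqrt{i\eta/2})$. Hence
$$\log\frac{1-e^{-\eta}}{\vartheta_\eta^2}=\sum_{i\ge1}\frac{2\Psi(\sqrt{i\eta/2})-e^{-i\eta}}i\longrightarrow\int_0^\infty\frac{2\Psi(\sqrt{u/2})-e^{-u}}u\,du.$$
The Riemann sums converge because the integrand is $O(u^{-1/2})$ at 0 and decays exponentially. The integral equals $E\log(2\mathcal N^2)-E\log\mathcal E$, with $\mathcal N$ standard normal. Both expectations equal minus Euler's constant, so the integral is 0. ■

**Lemma 8** *Assume (9) and $N\varepsilon D_N^*(q)\to0$. Fix a positive integer $K$ and put*
$$M=\max\big\{4\varepsilon\sigma(Z(a,b)-Z(b)):\ a\in\{1,1-h,\dots,1-Kh\}^d\big\}.$$
*Under $P^*$, $M$ is independent of $\Omega_b$ and converges in law to*
$$M_{K,\eta}=\sum_{j=1}^d\max_{0\le i\le K}\big(\mathcal B_j(i\eta)-i\eta\big),$$
*where the $\mathcal B_j$ are independent standard Brownian motions.*

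**Proof.** The variable $M$ depends only on the set $\{k:X^{(k)}\in[0,b)\}$. The event $\Omega_b$ is invariant under permutations of the $X^{(k)}$. Under $P^*$ this set is therefore a uniformly chosen $n$-subset of $\{1,\dots,N\}$, independent of $\Omega_b$.

The assumptions imply $D_N^*(q)=o(h)$. Hence each of the sets
$$Q_{j,i}=\{k:1-ih\le q_j^{(k)}<1-(i-1)h\},\qquad 1\le j\le d,\quad1\le i\le K,$$
has $(1+o(1))Nh$ elements. Two such sets with different $j$ share at most $N(h^2+4D_N^*(q))=o(Nh)$ elements.

The quantity $4\varepsilon\sigma(Z(a,b)-Z(b))$ is the sum of $-4\varepsilon\sigma(1_{[0,b)}(X^{(k)})-|b|)$ over the union of the $Q_{j,i}$ with $1-ih\ge a_j$. Each term has mean $-(4+o(1))\varepsilon^2$ and variance $(4+o(1))\varepsilon^2$.

For $l$ draws from an urn with $N$ balls of two colors, sampling with and without replacement differ by at most $4l/N$ in total variation [23]. Here $l=O(Nh)=o(N)$, so we may treat the terms as independent. The shared indices then contribute $o(1)$ in probability. After they are removed, the sums over the $Q_{j,i}$ converge to independent normal variables of mean $-\eta$ and variance $\eta$. Taking the maximum over $a$ proves the lemma. ■

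**Theorem 9** *Fix $s>d\ge0$ and assume (9). Then*
$$P\big(D_N^*(x)-D_N^*(q)\ge\varepsilon\big)\le(1+o(1))\,A(\lambda)e^{-NI(\varepsilon)}.\tag{13}$$
*If also $N\varepsilon D_N^*(q)\to0$, then*
$$P\big(D_N^*(x)-D_N^*(q)\ge\varepsilon\big)\sim2^{d+1}\frac{(4N\varepsilon^2\log2)^r}{r!}\,e^{-NI(\varepsilon)}.\tag{14}$$
*If in addition $N\varepsilon^4\to0$, the ratio of the two sides of (2) tends to 1.*

**Proof.** By (10), changing $\varepsilon$ by $o(1/(N\varepsilon))$ multiplies $A(\lambda)e^{-NI(\varepsilon)}$ by $1+o(1)$. This covers a change by $s/N$ and, under the hypothesis of (14), a change by $2D_N^*(q)$. In view of (3), it suffices to bound (5) from above and $P(\Delta>\varepsilon)$ from below. The last assertion then follows from (10).

*Upper bound.* We have $\kappa\sim2\lambda^2$. Lemma 4 and the symmetry $H(u,p)=H(1-u,1-p)$ give $P(V\le1)\le2e^{-NI(\varepsilon)}$. Fix $c>0$ and split according to whether $Y\le c\lambda^2$. By (6) and (7),
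$$E[f(V)^r;V\le1]\le2(2\log2)^re^{r(c+4\sqrt c)}e^{-NI(\varepsilon)}+O\big(e^{-(2+c)\lambda^2}\big).$$
The last term is negligible, since $NI(\varepsilon)\sim2\lambda^2$. Letting $c\to0$ proves (13).

*Lower bound.* For admissible triples, the events $\Omega_b\cap\{S(b)=n\}\cap\{M>-y\}$ are disjoint, and each implies $N\Delta>t$. By Lemma 8,
$$P(\Delta>\varepsilon)\ge\sum_{(b,\sigma,n)}P(S(b)=n)\,P^*(\Omega_b)\,P^*(M>-y).$$
For $u$ between $|b|+\sigma\varepsilon$ and $n/N$, we have $\partial_uH(u,|b|)=(4+o(1))\sigma\varepsilon$. Stirling's formula thus gives, uniformly,
$$P(S(b)=n)\sim\sqrt{\frac2{\pi N}}\;e^{-NH(|b|+\sigma\varepsilon,|b|)-y}.$$
As $n$ varies, $y$ moves in steps of $4\varepsilon$. By Lemmas 7 and 8, the sum over $n$ is at least
$$(1-o(1))\,\frac{\vartheta_\eta^{2m}\,\Lambda}{\lambda\sqrt{8\pi}}\,e^{-NH(|b|+\sigma\varepsilon,|b|)},\qquad\Lambda=\int_{-T}^Te^{-y}P(M_{K,\eta}>-y)\,dy.$$

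The volumes $|b|$ that occur in $\Gamma$ are spaced $(\frac12+o(1))h$ apart, and each occurs $(1+o(1))(h^{-1}\log2)^r/r!$ times. The spacing is $o(1/\lambda)$, while the range of volumes is much wider than $\varepsilon+1/\lambda$. By (11) and its mirror image, for either sign,
$$\sum_{b\in\Gamma}e^{-NH(|b|+\sigma\varepsilon,|b|)}\sim\frac{(h^{-1}\log2)^r}{r!}\cdot\frac2h\cdot\frac{\sqrt{\pi/8}}\lambda\,e^{-NI(\varepsilon)}.$$
Substituting $h=\eta/(4\lambda^2)$ and adding the two signs, we find
$$\liminf\frac{P(\Delta>\varepsilon)}{A(\lambda)e^{-NI(\varepsilon)}}\ge2^{-d}\Big(\frac{\vartheta_\eta^2}\eta\Big)^m\Lambda.$$

As $T\to\infty$, $\Lambda\to Ee^{M_{K,\eta}}$. Now let $K\to\infty$, and then let $\eta\to0$ through powers of $1/2$. The variable $\sup_{u\ge0}(\mathcal B_j(u)-u)$ is exponential with rate 2, so monotone convergence gives $Ee^{M_{K,\eta}}\to2^d$. By Lemma 7, the lower limit is at least 1. ■

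We can now say how large $N$ must be in (1).

**Corollary 10** *Fix $s>d\ge1$ and a sequence $q$ with $D_N^*(q)=O(N^{-\alpha})$ for some $\alpha>3/4$, for instance a low-discrepancy sequence. Let $N_0(\varepsilon)$ be the least integer such that (1) holds for all $N\ge N_0(\varepsilon)$. As $\varepsilon\to0$,*
$$N_0(\varepsilon)\sim\begin{cases}\dfrac{9d\log2}{4\varepsilon^4},&s=d+1,\\[2ex]\dfrac{9(s-d-1)\log(1/\varepsilon)}{2\varepsilon^4},&s\ge d+2.\end{cases}$$

**Proof.** Put $z=N\varepsilon^4$, and let $z_*$ be $\varepsilon^4$ times the claimed expression. By (10),
$$\log\frac{A(\lambda)e^{-NI(\varepsilon)}}{2e^{-2N\varepsilon^2}}=d\log2+\log\frac{(4z\varepsilon^{-2}\log2)^r}{r!}-\Big(\frac49+O(\varepsilon^2)\Big)z.$$
Fix $0<c<1$. For small $\varepsilon$, this is at most a negative constant for all $z\ge(1+c)z_*$. Since (13) holds along every sequence satisfying (9), it is uniform in this range. Hence (1) holds there.

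For $z\sim(1-c)z_*$ the expression is at least a positive constant. In that case $N\varepsilon D_N^*(q)=O(\varepsilon N^{1-\alpha})\to0$, so (14) shows that (1) fails. ■

## 4 The expected discrepancy of the mixed sequence

The bound (8) contains a term of order $\sqrt{d/N}$ even if only one coordinate is random. We show that this term is necessary, using two known results. Below, $c$ denotes positive absolute constants.

The first is Doerr's bound [8]: $E\,D_N^*(X)\ge c\sqrt{m/N}$ for $N\ge m$.

The second is Talagrand's Sudakov minoration for random signs [24]. If $v_1,\dots,v_L\in[-1,1]^N$ have pairwise Euclidean distances at least $u$, and the $\sigma_k$ are independent fair signs, then
$$E\max_i\sum_k\sigma_kv_{i,k}\ge c\min\big(u\sqrt{\log L},\,u^2\big).\tag{15}$$

**Theorem 11** *There is an absolute constant $c>0$ such that, for all $N\ge s>d\ge0$ and every $q$,*
$$c\Big(D_N^*(q)+\sqrt{s/N}\Big)\le E\,D_N^*(x)\le D_N^*(q)+4\sqrt{s/N}.$$

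**Proof.** Integrating the quantile bound (8) over $\delta$ and using Jensen's inequality, we get
$$E\,D_N^*(x)-D_N^*(q)\le\frac{\sqrt{d+1}+2\sqrt r}{\sqrt N}+\frac sN\le4\sqrt{s/N}.$$

For the lower bound, note that $D_N^*(x)$ is at least $D_N^*(q)$ and at least $D_N^*(X)$. By Doerr's bound, it remains to prove $E\,D_N^*(x)\ge c\sqrt{d/N}$ for $d\ge1$. This is clear if $D_N^*(q)>0.01$, so assume $D_N^*(q)\le0.01$.

A Hamming ball of radius $d/4$ covers at most a fraction $e^{-d/8}$ of $\{0,1\}^d$. We can therefore choose $L\ge e^{d/8}$ words $\omega$ at pairwise distances greater than $d/4$. To each word attach the box $[0,a)$ with $a_j=2^{-\omega_j/d}$.

Two of these boxes intersect in volume at least $1/2$, so their symmetric difference has volume at least $(\log2)/8$. It thus contains at least
$$N\big((\log2)/8-4D_N^*(q)\big)\ge N/25$$
of the points $q^{(k)}$. The vectors $(1_{[0,a)}(q^{(k)}))_{k\le N}$ are therefore at least $\sqrt N/5$ apart.

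For $b=(\frac12,1,\dots,1)$, the variables $2\cdot1_{[0,b)}(X^{(k)})-1$ are independent fair signs. Hence (15) gives $E\Delta\ge c\sqrt{d/N}$. By (3), $D_N^*(x)\ge\Delta/2$, which completes the proof. ■

## 5 Conclusions

We obtained a discrepancy bound for the mixed sequence that is valid for every sample size and every deterministic part. In fixed dimensions it is asymptotically attained by low-discrepancy sequences when $N\varepsilon^2\to\infty$ and $N\varepsilon^4\to0$.

The results also describe what the deterministic coordinates achieve. In the moderate deviation range, each of them contributes a factor 2 to the tail probability, whereas each random coordinate after the first contributes a factor of order $N\varepsilon^2$. They cannot, however, bring the expected discrepancy below the Monte Carlo order $\sqrt{s/N}$ when $N\ge s$ and at least one coordinate is random.
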